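\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathsf{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Dia}{\langle\mathsf{R}\rangle}
\newcommand{\K}{\mathcal{K}}
\newcommand{\rel}{\rightsquigarrow}
\newcommand{\Succ}{\mathrm{Succ}}
\newcommand{\Th}{\mathrm{th}}
\newcommand{\EXP}{\textup{\textsc{Exptime}}}
\newcommand{\p}[1]{\mathit{#1}}

\title{A Dichotomy for the Synthesis of Fully-Uniform Strategies\\ over Regular Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \emph{fully-uniform strategies}, which are specified in LTL with a modality $\R$ ranging over related plays. For rational relations between plays, Maubert, Pinchinat and Bozzelli showed that deciding their existence is $n$-\EXP-complete at $\R$-depth $n\geq 2$. We ask which frame conditions on the relation remove this tower of exponentials. A frame condition is any class of finite digraphs closed under induced subgraphs, imposed either on the whole relation or inside each information set. For regular (synchronous) relations we prove a dichotomy. If the class contains arbitrarily large semi-induced star forests, the problem stays $n$-\EXP-complete at each depth $n\geq2$, even for a fixed formula. Otherwise it is in $3$\EXP{} at unbounded depth, and some condition on information sets attains this bound. For general rational relations the $3$\EXP{} bound fails, but classes closed under disjoint union still obey a dichotomy: the problem is $2$\EXP-complete at unbounded depth if the out-degree is bounded, and keeps the whole hierarchy otherwise.
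\end{abstract}

\section{Introduction}

In a game played on a graph, a winning condition is usually a property of each play taken alone. Many requirements on strategies compare several plays instead. A secret is kept if some play that the opponent confuses with the actual one does not contain it. A belief is justified if it holds in the plays that an agent finds most plausible. Such requirements involve a binary relation between plays in addition to the passage of time.

Maubert, Pinchinat and Bozzelli \cite{MP12,MPB13} treat them in a common framework. They add to LTL a modality $\R$ that quantifies over the plays related to the current one, the relation being given by a finite transducer. A strategy is \emph{fully-uniform} if its outcomes satisfy the formula when $\R$ ranges over all plays of the arena. The main theorem of \cite{MPB13} states that deciding the existence of such a strategy is $\max(2,n)$-\EXP-complete for formulas with at most $n$ nested $\R$ modalities. That paper closes by asking for conditions on the relation that make the problem elementary, and it suggests that being an equivalence is not one of them.

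Two such conditions were found afterwards. The problem is $2$\EXP-complete for recognizable relations, and for relations that are transitive and Euclidean and have the No Miracles property \cite{MP13,BMP15}. The journal paper \cite{BMP15} also treats branching time and several relations, and its general lower bound already uses fixed formulas and synchronous transducers. Similar towers arise in model checking knowledge and time \cite{BMM19} and modal logic on rational graphs \cite{BG08}. For first-order logic on automatic structures, bounded degree is known to give elementary complexity \cite{KL11}.

In this paper we classify all frame conditions at once, in the spirit of the classification of universal Horn conditions for modal satisfiability in \cite{HS08}. A frame condition is a class $\K$ of finite digraphs closed under induced subgraphs. Any set of universal first-order axioms defines one. For regular relations, a single obstruction decides the matter: a \emph{star forest of order $k$}, that is, $k$ vertices each having $k$ successors that the other $k-1$ do not have.

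If $\K$ allows star forests of every order, then the lower bound of \cite{MPB13} holds inside $\K$, at exactly the same depth. The theorem of \cite{MPB13} corresponds to the class of all digraphs. If $\K$ forbids star forests of some order, then the tower stops at $3$\EXP{} whatever the depth, and the exponent $3$ cannot be lowered in general. This gives elementary algorithms, for instance, for regular plausibility preorders of bounded width on information sets, with no assumption on how they are revised over time. We show that regularity is needed for this upper bound. For general rational relations, we prove that the finite-valued ones give a $2$\EXP-complete problem, and we deduce the exact complexity for every frame condition closed under disjoint union.

Our algorithms refine the iterated powerset construction of \cite{MP12}. The main observation is that, without large star forests, successor sets have bounded VC-dimension even after the plays are merged according to an arbitrary colouring. The Sauer--Shelah lemma, a standard way of counting neighbourhoods (see, e.g., \cite{DEMMPT}), can then be applied once for each modality. The lower bounds combine Ramsey's theorem with Stockmeyer's technique of measuring a counter with a shorter one \cite{Sto74}. Classes of graphs without star forests have been studied for their own sake in \cite{Atm17}.

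Section~\ref{sec:prelim} recalls arenas and transducers. Section~\ref{sec:uniform} defines uniform strategies and frame conditions, and Section~\ref{sec:examples} gives examples. The results are stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:discussion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

An \emph{arena} $\mathcal G=(V,E,v_0,\nu)$ has a finite set $V=V_1\uplus V_2$ of positions, shared between Players 1 and 2, edges $E\subseteq (V_1\times V_2)\cup(V_2\times V_1)$, an initial position $v_0$, and a labelling $\nu$ of positions by finite sets of atomic propositions. Every position has a successor. A \emph{play} is a nonempty finite path from $v_0$, and an \emph{infinite play} is an infinite one. A \emph{strategy} $\sigma$ for Player 1 chooses a successor after each play ending in $V_1$. Its \emph{outcomes} are the infinite plays that follow these choices.

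A relation ${\rel}\subseteq V^*\times V^*$ is \emph{rational} if it is accepted by a \emph{transducer}, a nondeterministic finite automaton with labels in $(V\cup\{\varepsilon\})^2$. Let $x\otimes y$ be the word of pairs obtained by aligning $x$ and $y$ and padding the shorter one on the right with a symbol $\Box$. The relation is \emph{regular} if a nondeterministic finite automaton accepts $\{x\otimes y\mid x\rel y\}$. Regular relations are rational, and they are always given by such an automaton. After a product with two copies of the arena, we may assume that only plays are related.

We write $\Succ(x)=\{y\mid x\rel y\}$, and call $\rel$ \emph{finite-valued} if the sizes of these sets have a finite bound. The image of a set $Y$ under a function $f$ is $f[Y]$. Finally, $\exp_0(m)=m$ and $\exp_{n+1}(m)=2^{\exp_n(m)}$.

\section{Uniform strategies and frame conditions}\label{sec:uniform}

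The formulas of \cite{MPB13} are given by
\[
\varphi,\psi ::= p\mid\neg\varphi\mid\varphi\wedge\psi\mid\X\varphi\mid\varphi\,\mathsf U\,\psi\mid\R\varphi .
\]
They are evaluated at a point $i$ of an infinite play $\pi$. The LTL operators have their usual meaning, and $\pi,i\models\R\varphi$ if $\pi',j\models\varphi$ for all infinite plays $\pi'$ and all $j$ with $\pi[0,i]\rel\pi'[0,j]$. The truth of $\R\varphi$ thus depends only on the play $\pi[0,i]$. We use the abbreviations $\F$, $\G$ and $\Dia\varphi=\neg\R\neg\varphi$. The \emph{depth} of a formula is its greatest number of nested $\R$ modalities.

\begin{definition}[\cite{MPB13}]
A strategy is $(\rel,\varphi)$-\emph{fully-uniform} if $\pi,0\models\varphi$ for each of its outcomes $\pi$. The \emph{fully-uniform strategy problem} asks, given $\mathcal G$, an automaton for $\rel$ and $\varphi$, whether Player 1 has such a strategy.
\end{definition}

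Digraphs may have loops. A \emph{frame condition} is a class $\K$ of finite digraphs that is closed under isomorphism and induced subgraphs and contains a nonempty digraph. Conditions such as totality are usually required only inside an information set, so we allow for this.

\begin{definition}\label{def:K}
An equivalence $\approx$ on plays has \emph{No Miracles} if $\rho\approx\rho'$ implies $\rho v\approx\rho'v$ whenever $v\in V$ and both $\rho v$ and $\rho'v$ are plays. The relation $\rel$ is a \emph{$\K$-relation} if it is contained in an equivalence $\approx$ with No Miracles such that $\rel$ induces a member of $\K$ on every finite subset of every $\approx$-class. It satisfies $\K$ \emph{globally} if $\approx$ can be taken to have a single class.
\end{definition}

Typical choices of $\approx$ are the universal relation, equality of length, and indistinguishability for an observer with perfect recall. The equivalence is not part of the input, and it need not be rational. Being a $\K$-relation is a promise that we use only to bound running times.

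\begin{definition}
A \emph{star forest of order $k$} in a digraph consists of \emph{centres} $c_1,\dots,c_k$ and $k^2$ distinct \emph{leaves} $d_{r,s}$, for $1\le r,s\le k$, such that there is an edge from $c_{r'}$ to $d_{r,s}$ if and only if $r'=r$. A frame condition is \emph{star-bounded} if, for some $k$, none of its members has a star forest of order $k$.
\end{definition}

The forest is only semi-induced: nothing is required of the other edges.

\section{Concrete examples}\label{sec:examples}

\subsection{Knowledge}

The class of equivalence relations is not star-bounded, since $k$ classes of size $k$ contain a star forest of order $k$. The same then holds for every larger class, such as preorders, symmetric relations, or transitive Euclidean relations. Partial orders are not star-bounded either.

In contrast, consider an equivalence that itself has No Miracles, such as the relation of one observer with perfect recall. Taking ${\approx}={\rel}$ shows that it is a $\K$-relation for the class $\K$ of complete digraphs, which has no star forest of order $2$.

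\subsection{Plausibility}

In doxastic models, each information set is preordered by plausibility \cite{BS08}. In a transitive digraph the centres of a star forest form an antichain, because an edge from $c_r$ to another centre $c_{r'}$ would give an edge from $c_r$ to $d_{r',1}$. Hence preorders whose antichains have bounded size form a star-bounded class. Total preorders are the simplest case.

Another example is the class $\mathcal N$ of digraphs whose successor sets are \emph{nested}, that is, linearly ordered by inclusion. It has no star forest of order $2$.

\subsection{Boundedly many alternatives}

A play may be compared with a few variants of itself, obtained for instance by erasing or renaming some events. A finite union of rational functions of this kind is finite-valued. It need not be regular or transitive, and it need not have No Miracles.

\section{Synthesizing fully-uniform strategies}\label{sec:main}

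\begin{theorem}\label{thm:main}
Fix a frame condition $\K$, and consider the fully-uniform strategy problem for regular $\K$-relations.
\begin{enumerate}
\item[(a)] If $\K$ is star-bounded, the problem is in $3$\EXP, with no bound on the depth.
\item[(b)] Otherwise, for every $n\geq2$, it is $n$-\EXP-complete for formulas of depth at most $n$. Hardness holds for a fixed formula, both for relations that satisfy $\K$ globally and for length-preserving $\K$-relations.
\end{enumerate}
In particular, the problem is elementary if and only if $\K$ is star-bounded.
\end{theorem}

The next two statements concern all rational relations.

\begin{theorem}\label{thm:fv}
For finite-valued rational relations, the fully-uniform strategy problem is $2$\EXP-complete, with no bound on the depth.
\end{theorem}

\begin{corollary}\label{cor:union}
Fix a frame condition $\K$ closed under disjoint union, and consider rational $\K$-relations. If the out-degree in $\K$ is bounded, the problem is $2$\EXP-complete, with no bound on the depth. Otherwise it is $n$-\EXP-complete at depth at most $n$, for every $n\geq2$.
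\end{corollary}

\begin{proof}
In the first case every $\K$-relation is finite-valued. Moreover the empty relation or the identity is a $\K$-relation, and depth $0$ is already $2$\EXP-hard \cite{MPB13}. In the second case, $k$ disjoint copies of a digraph with out-degree at least $k$ contain a star forest of order $k$. So Theorem~\ref{thm:main}(b) gives hardness, and \cite{MPB13} gives membership.
\end{proof}

Neither the bound nor the regularity assumption in Theorem~\ref{thm:main}(a) can be improved in general.

\begin{proposition}\label{prop:sharp}\leavevmode
\begin{enumerate}
\item[(a)] For regular $\mathcal N$-relations, the problem is $3$\EXP-hard for a fixed formula of depth $3$.
\item[(b)] There is a star-bounded $\K$ such that, for rational relations satisfying $\K$ globally, the problem is $n$-\EXP-hard at depth $n$, for every $n\geq1$.
\end{enumerate}
\end{proposition}

\subsection{Upper bounds}

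Fix an instance whose formula $\varphi$ has depth $n$. For $x\in V^*$, let $\lambda(x)$ be the last position of $x$ if $x$ is a play. Give $\lambda$ one extra value for the empty word and another for all remaining words. A deterministic automaton with $|V|+2$ states computes $\lambda$.

For a play $x$, let $\Th_i(x)$ be the set of subformulas of $\varphi$ of depth at most $i$ that hold at the end of $x$ on every infinite play extending $x$. If $x$ is not a play, set $\Th_i(x)=\bot$. A subformula $\R\psi$ of depth at most $i+1$ holds at a play $x$ exactly when $\psi$ belongs to every member of $\Th_i[\Succ(x)]$.

An \emph{$i$-monitor} is a complete deterministic automaton over $V$ with labelled states. The label reached on $x$ gives $\lambda(x)$ and, if $x$ is a play, the truth values at $x$ of the subformulas $\R\psi$ of depth at most $i$. The automaton for $\lambda$ is a $0$-monitor. The next lemma is the elimination of modalities from \cite{MP12}.

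\begin{lemma}\label{lem:monitor}
Given an $i$-monitor with $S$ states, $\Th_i(x)$ is a function of the state reached on $x$, and this function can be computed in time $(S+|\mathcal G|)^{2^{O(|\varphi|)}}$. If $i=n$, the same time suffices to decide whether a fully-uniform strategy exists, and to construct a finite-memory one if so.
\end{lemma}

\begin{proof}
The states reached by plays form an arena whose plays correspond bijectively to those of $\mathcal G$. Treat the subformulas $\R\psi$ of depth at most $i$ as atomic propositions of this arena. Computing $\Th_i$ is then LTL model checking. For $i=n$, the fully-uniform strategies are the winning strategies of an LTL game. The objective translates into a deterministic parity automaton with $2^{2^{O(|\varphi|)}}$ states and $2^{O(|\varphi|)}$ priorities, and it remains to solve the product parity game \cite{PR89,Pit07}.
\end{proof}

It therefore suffices to build small monitors, level by level, generating only reachable states. We will use the following estimate, which is immediate by induction. If $C,e\geq1$, $a_0\le C$ and $a_{i+1}\le C(a_i+1)^e$ for all $i$, then
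\begin{equation}\label{eq:growth}
\log_2(a_i+1)\le(1+\log_2C)(e+1)^i .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fv}]
Hardness holds at depth $0$, with the empty relation. For membership, remove the states of the transducer that lie on no accepting run, and let $Q$ be the set of remaining states. Let $d\geq1$ bound $|\Succ(x)|$. By Weber's theorem \cite{Web90}, a finite-valued transducer of size $t$ admits such a bound $d\le 2^{t^{O(1)}}$.

Let $O_q(x)$ be the set of words $y$ such that some run labelled $(x,y)$ leads from an initial state to $q$. Choose a pair $(u,u')$ accepted from $q$. Then $O_q(x)u'\subseteq\Succ(xu)$, so $|O_q(x)|\le d$.

Given an $i$-monitor $\mathcal D$ with $S_i$ states, write $\mathcal D(y)$ for its state on $y$. The next monitor stores $\lambda(x)$ and the sets $\mathcal D[O_q(x)]$ for $q\in Q$. These are updated by reachability in the product of the transducer with $\mathcal D$. The sets at final states give $\Th_i[\Succ(x)]$. We obtain an $(i+1)$-monitor with
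\[
S_{i+1}\le(|V|+2)(S_i+1)^{d|Q|}
\]
states. By \eqref{eq:growth} and $n\le|\varphi|$, all these monitors have doubly exponential size. Lemma~\ref{lem:monitor} concludes.
\end{proof}

We turn to Theorem~\ref{thm:main}(a). Let $\rel$ be a regular $\K$-relation, with witness $\approx$, where $\K$ has no star forest of order $k$. Let $Q$ be the state set of its automaton. For words $u,u'$, let $Z(u,u')\subseteq Q$ be the set of states from which $u\otimes u'$ is accepted. For $Z\subseteq Q$, let $T_Z(x)$ be the set of words $y$ with $|y|=|x|$ such that some run on $x\otimes y$ leads from an initial state into $Z$. Then
\begin{equation}\label{eq:test}
xu\rel yu'\iff y\in T_{Z(u,u')}(x)\qquad\text{whenever }|x|=|y|.
\end{equation}
For $Z$ of the form $Z(u,\varepsilon)$, put
\[
B^i_Z(x)=\{\Th_i(y)\mid |y|<|x|\text{ and }xu\rel y\}.
\]
This set depends on $u$ only through $Z$. Splitting the successors of $xu$ according to their length gives
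\begin{equation}\label{eq:split}
\Th_i[\Succ(xu)]=B^i_{Z(u,\varepsilon)}(x)\ \cup\ \{\Th_i(yu')\mid u'\in V^*,\ y\in T_{Z(u,u')}(x)\}.
\end{equation}
The tuple formed by $\lambda(x)$ and all the $B^i_Z(x)$ takes at most $C=(|V|+2)\,2^{2^{|Q|+|\varphi|}}$ values. Define
\[
N_0=C,\qquad N_{i+1}=C\,(N_i+1)^{k^2 2^{|Q|}}.
\]
By \eqref{eq:growth}, $N_n$ is at most doubly exponential in the size of the instance.

Call a pair $(Y,U)$ of sets of words \emph{coherent} if all words of $Y$ have the same length and, for each $u\in U$, the plays in $Yu$ are pairwise $\approx$-equivalent. Write $x\equiv_{i,U}x'$ if $\Th_i(xu)=\Th_i(x'u)$ for all $u\in U$. The following lemma is the core of the proof.

\begin{lemma}\label{lem:count}
If $(Y,U)$ is coherent, then $Y$ meets at most $N_i$ classes of $\equiv_{i,U}$.
\end{lemma}

\begin{proof}
We use induction on $i$, for all coherent pairs at once. For $i=0$, the value $\Th_0(xu)$ depends only on $\lambda(x)$ and $u$.

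Assume the claim for $i$. By No Miracles the pair $(Y,UV^*)$ is coherent too, and it defines a finer equivalence. So we may assume $U=UV^*$. For $Z\subseteq Q$, let
\[
U_Z=\{u'\mid Z(u,u')=Z\text{ for some }u\in U\},\qquad Y_Z=\bigcup_{x\in Y}T_Z(x).
\]
We consider only those $Z$ for which $U_Z\neq\emptyset$.

The pair $(Y_Z,U_Z)$ is coherent. Indeed, let $Z(u,u')=Z$ with $u\in U$. By \eqref{eq:test}, every word of $Y_Zu'$ is a successor of a play in $Yu$. These plays lie in one $\approx$-class, and so do their successors. By induction, $Y_Z$ meets at most $N_i$ classes of $\equiv_{i,U_Z}$. For $x\in Y$, let $P_Z(x)$ be the set of those classes that meet $T_Z(x)$.

By \eqref{eq:split}, the data $\lambda(x)$, $(B^i_Z(x))_Z$ and $(P_Z(x))_Z$ determine $\Th_i[\Succ(xu)]$ for every $u\in U$. Hence they determine which words $xu$, $u\in U$, are plays, and which atomic propositions and subformulas $\R\psi$ of depth at most $i+1$ hold there. As $U$ is closed under extension, they determine $\Th_{i+1}(xu)$ for every $u\in U$, that is, the $\equiv_{i+1,U}$-class of $x$. It remains to show that, for each $Z$, the family $\{P_Z(x)\mid x\in Y\}$ has at most $(N_i+1)^{k^2}$ members.

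Recall that a family \emph{shatters} a set $A$ if every subset of $A$ is the intersection of $A$ with a member of the family. By the Sauer--Shelah lemma \cite{Sau72,She72}, a family of subsets of an $N$-element set that shatters no $d$-element set has at most $\sum_{j<d}\binom Nj\le(N+1)^d$ members.

Suppose then that our family shatters $k^2$ classes $A_{r,s}$, where $1\le r,s\le k$. For each $r$, choose $x_r\in Y$ such that, among these classes, $T_Z(x_r)$ meets exactly $A_{r,1},\dots,A_{r,k}$. Choose $y_{r,s}\in T_Z(x_r)\cap A_{r,s}$. The words $y_{r,s}$ are distinct, and $y_{r,s}\notin T_Z(x_{r'})$ for $r'\ne r$. Fix $u\in U$ and $u'$ with $Z(u,u')=Z$. All the $x_r$ and $y_{r,s}$ have the same length, so \eqref{eq:test} gives
\[
x_{r'}u\rel y_{r,s}u'\iff r'=r .
\]
This is a star forest of order $k$. Its centres are plays in $Yu$, so the whole forest lies in one $\approx$-class, a contradiction.
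\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\mathcal D$ be an $i$-monitor with $S_i$ states. Write $s\cdot y$ for the state reached from $s$ on $y$, and regard $\Th_i$ as a function of states. Let $Z$ range over the sets $Z(u,u')$, and put
\[
W_Z=\{u'\mid Z(u,u')=Z\text{ for some }u\in V^*\}.
\]
For states of $\mathcal D$, let $s\sim_Zs'$ if $\Th_i(s\cdot u')=\Th_i(s'\cdot u')$ for all $u'\in W_Z$.

The set $Z(u,u')$ is computed by the subset construction, reading $u\otimes u'$ backwards. Thus $W_Z$ and $\{u'\mid Z(\varepsilon,u')=Z\}$ have nondeterministic automata with $2^{O(|Q|)}$ states. In particular, $\sim_Z$ is computable by reachability, in time polynomial in $S_i$, $|V|$ and $2^{|Q|}$.

On a word $x$, the new monitor stores $\lambda(x)$, the sets $B^i_Z(x)$, and, for each $Z$, the set $L_Z(x)$ of $\sim_Z$-classes of the states in $\mathcal D[T_Z(x)]$. We check that these data can be updated on a letter $a$. For $Z=Z(u,u')$ and $b\in V$, the set $Z_{ab}=Z(au,bu')$ depends only on $Z$, $a$ and $b$, and
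\[
T_Z(xa)=\bigcup_{b\in V}T_{Z_{ab}}(x)\,b .
\]
Since $bW_Z\subseteq W_{Z_{ab}}$, the relation $s\sim_{Z_{ab}}s'$ implies $s\cdot b\sim_Zs'\cdot b$. So $L_Z(xa)$ can be computed from the sets $L_{Z_{ab}}(x)$. For $Z=Z(u,\varepsilon)$ and $Z'=Z(au,\varepsilon)$ we have
\[
B^i_Z(xa)=B^i_{Z'}(x)\cup\Th_i[T_{Z'}(x)],
\]
and $L_{Z'}(x)$ determines the last set because $\varepsilon\in W_{Z'}$.

By \eqref{eq:split} with $u=\varepsilon$, the stored data determine $\Th_i[\Succ(x)]$. This set is computed by reachability in the product of $\mathcal D$ with the automata for $\{u'\mid Z(\varepsilon,u')=Z\}$. We have thus built an $(i+1)$-monitor.

The pair $(T_Z(x),W_Z)$ is coherent, since $Z(u,u')=Z$ implies $T_Z(x)u'\subseteq\Succ(xu)$. Lemma~\ref{lem:count} therefore gives $|L_Z(x)|\le N_i\le N_n$, and the number of reachable states satisfies
\[
S_{i+1}\le C\,(S_i+1)^{N_n2^{|Q|}} .
\]
By \eqref{eq:growth}, all the monitors up to level $n$ have triply exponential size. Lemma~\ref{lem:monitor} concludes.
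\end{proof}

Both algorithms also solve the synthesis problem: by Lemma~\ref{lem:monitor}, they return a finite-memory strategy within the same time bounds.

\subsection{Lower bounds}

The star forests of $\K$ may come with arbitrary additional edges. We first make these edges simple enough for a finite automaton.

Let $I$ and $J$ be linear orders, where $J$ has a least element $0$. The \emph{type} of a pair $((i,j),(i',j'))$ of elements of $I\times J$ records how $i$ compares with $i'$, how $j$ compares with $j'$, and which of $j,j'$ equal $0$. A \emph{pattern} is a set $\Pi$ of types. It defines the digraph $\Pi(I,J)$ on $I\times J$ whose edges are the pairs with type in $\Pi$. We call $\Pi$ a \emph{star pattern} if, for $j'\ne0$, there is an edge from $(i,0)$ to $(i',j')$ exactly when $i=i'$.

\begin{lemma}\label{lem:ramsey}
A frame condition $\K$ is not star-bounded if and only if there is a star pattern $\Pi$ with $\Pi(I,J)\in\K$ for all finite $I,J$.
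\end{lemma}

\begin{proof}
A star pattern yields star forests of every order. Conversely, suppose that $\K$ is not star-bounded. There are finitely many patterns and $\K$ is closed under induced subgraphs. So it suffices to find, for each $r\ge3$, a star pattern with $\Pi(I,J)\in\K$ and $|I|,|J|\geq r$.

Take a star forest of order $2K$ in a member of $\K$, with $K$ large. Keep $K$ centres, and for each of them $K$ leaves that are not among these centres. Name the centres $(i,0)$ and their leaves $(i,j)$, for $1\le i,j\le K$. Colour each pair $(A,B)$ of two-element subsets of $\{1,\dots,K\}$ by the digraph induced on $A\times(\{0\}\cup B)$, with its six vertices listed lexicographically. By the product Ramsey theorem \cite{GRS90}, for $K$ large enough there are sets $I_1,J_1$ of size $r+2$ such that all pairs with $A\subseteq I_1$ and $B\subseteq J_1$ have the same colour.

Delete the two largest elements of $I_1$ and of $J_1$, and add $0$ to the latter, obtaining $I$ and $J$. Any two vertices of $I\times J$ lie in some $A\times(\{0\}\cup B)$, where we complete $A$ and $B$ with deleted elements when needed. Their places among the six vertices then depend only on their type. Hence so does the presence of an edge.
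\end{proof}

If $\K$ is defined by a universal sentence with $r$ variables, it suffices to test each star pattern with $|I|=r$ and $|J|=r+1$. One can then decide which case of Theorem~\ref{thm:main} applies.

Next we encode counters and computations. A \emph{rule} consists of an alphabet in which some letters are \emph{separators}, a deterministic automaton $\mathcal F$, and a binary relation $H$ on letters. A word $w=w_0\cdots w_r$ has \emph{span} $r$. It is \emph{$\ell$-valid} if
\begin{enumerate}
\item[(V1)] $\mathcal F$ accepts $w$;
\item[(V2)] if $w$ has at least two separators, the first two are at distance $\ell$;
\item[(V3)] $(w_t,w_{t+\ell})\in H$ whenever $0\le t\le r-\ell$.
\end{enumerate}

The \emph{counter rule} has one separator $\#$ and letters $(b,c)\in\{0,1\}^2$, made of a bit and a carry. Its automaton accepts the words $\#D_0\#D_1\cdots\#D_r\#$ with nonempty blocks $D_i$ such that $D_0$ has only zero bits, $D_r$ is the only block whose bits are all $1$, and a carry is $1$ exactly when all earlier bits of its block are $1$. No accepted word is a proper prefix of another. The relation $H$ consists of $(\#,\#)$ and the pairs $((b,c),(b\oplus c,c'))$.

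For $\ell\ge2$, conditions (V2) and (V3) force every block to have $\ell-1$ bits, and each block after the first to be the binary successor of the previous one. So there is exactly one $\ell$-valid word, the \emph{$\ell$-counter}. Its span is $\ell2^{\ell-1}\ge2^\ell$.

For a rule whose letters each carry a distinguished bit, the \emph{$\ell$-game} is played as follows. In each round Player 2 names a bit, and Player 1 appends a letter carrying that bit. Player 1 wins if all nonempty prefixes of the resulting infinite word are $\ell$-valid.

\begin{lemma}\label{lem:machine}
Let $n\ge1$ and let $L$ be a language in $n$-\EXP. From a word $z$ one can compute in polynomial time a rule and a unary number $m\ge2$ such that, for every $\ell\ge\exp_{n-1}(m)$, Player 1 wins the $\ell$-game if and only if $z\in L$. For this rule, validity is closed under nonempty prefixes, and every infinite word won by Player 1 has at least two separators.
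\end{lemma}

\begin{proof}
By \cite{CKS81}, an alternating machine decides $L$ using fewer than $\exp_{n-1}(m)$ cells, input included, with $m$ polynomial in $|z|$. We may assume that it has one tape and that all its branches halt. We may also assume that every configuration has two transitions, numbered $0$ and $1$, with halting configurations repeating forever.

A configuration is written as $\#$ followed by $\ell-1$ cells. The cell under the head also carries the state and the number of the chosen transition. In a sequence $\gamma_0\gamma_1\cdots$ listing successive configurations, $\gamma_{t+\ell}$ is a fixed function $f(\gamma_{t-1},\gamma_t,\gamma_{t+1})$, apart from the new transition number. Here $f$ returns $\#$ exactly when its middle argument is $\#$.

The letter of round $t$ is $(\beta_t,\gamma_{t-2},\gamma_{t-1},\gamma_t)$, where $\beta_t$ is the bit of Player 2 and $\gamma_{-2},\gamma_{-1}$ are dummy symbols. It is a separator if $\gamma_t=\#$. The automaton $\mathcal F$ accepts as long as none of the following is violated:
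\begin{itemize}
\item consecutive letters overlap correctly, and only $\gamma_{-2},\gamma_{-1}$ are dummies;
\item the sequence starts with $\#$ and the initial configuration on $z$, followed by empty cells up to the next $\#$;
\item no rejecting state occurs;
\item if $\gamma_t$ carries a universal state, its transition number is $\beta_t$.
\end{itemize}
The relation $H$ relates $(\beta,a,b,c)$ to $(\beta',a',b',c')$ if $b$ is a dummy, or if $b'$ equals $f(a,b,c)$ apart from the transition number.

If all prefixes are $\ell$-valid, then $\gamma_\ell=\#$ by (V3), and this is the second separator by (V2). The sequence therefore lists a branch of the computation that does not reject. Conversely, every such branch that follows the bits of Player 2 gives valid prefixes. Each configuration is determined by the earlier transition numbers, so both players know it when its number is chosen. Player 1 chooses that number in existential states and Player 2 in universal states. The $\ell$-game is thus the acceptance game of the machine.
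\end{proof}

All our reductions use a \emph{track arena} with tracks $0,\dots,h$, each with its own alphabet. Track $0$ has the alphabet of Lemma~\ref{lem:machine}. A round passes through \emph{phases} $0,\dots,2h+1$. Player 1 owns the even phases, and Player 2 owns the odd phases and the initial position. Player 2 enters phase $0$ by naming a bit. Player 1 then enters phase $1$ by writing one letter on each track, the letter on track $0$ carrying that bit. The other moves only advance the phase.

A position stores the phase, the last choice, and the states of some deterministic automata reading the tracks. The proposition $\p{ph}_j$ marks phase $j$, and each automaton supplies a proposition that holds when it accepts. For fixed $h$ and a fixed number of automata of polynomial size, the arena has polynomial size.

Tracks other than $0$ may have a blank letter. A track \emph{holds} a nonempty word $w$ without blanks if it consists of $w$ with only blanks around it. When track $j$ is assigned a rule $(\mathcal F,H)$, we use the following propositions.
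\begin{itemize}
\item $\p{fmt}_j$: track $j$ holds a word accepted by $\mathcal F$.
\item $\p{two}_j$: track $j$ has at least two separators.
\item $\p{first}_j$: the first and last nonblank letters of track $j+1$ occur in the rounds of the first two separators of track $j$.
\item $\p{bad}_j$: in the rounds of the first and last nonblank letters of track $j+1$, track $j$ has nonblank letters that form a pair outside $H$.
\end{itemize}
For a formula $\psi$, define
\[
\mathrm{Valid}_j(\psi)=\p{fmt}_j\wedge\bigl(\p{two}_j\to\Dia(\p{first}_j\wedge\psi)\bigr)\wedge\neg\Dia(\p{bad}_j\wedge\psi).
\]
Say that $\psi$ \emph{measures $\ell$} at a play $\rho$ if the successors of $\rho$ at which $\psi$ holds on some continuation have the following properties. They all have the same track $j$ as $\rho$, and they all hold a word of span $\ell$ on track $j+1$. Moreover, any two rounds of $\rho$ at distance $\ell$ are the two ends of this word in one of them. In that case the three conjuncts express (V1), (V2) and (V3), so
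\begin{equation}\label{eq:valid}
\mathrm{Valid}_j(\psi)\text{ holds at }\rho\iff\text{track $j$ of $\rho$ holds an $\ell$-valid word.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Membership is the upper bound of \cite{MPB13}. For hardness, take $L$, $z$ and $m$ as in Lemma~\ref{lem:machine}, and a star pattern $\Pi$ from Lemma~\ref{lem:ramsey}. Put $\ell_n=m$ and $\ell_j=\ell_{j+1}2^{\ell_{j+1}-1}$ for $1\le j<n$. Then $\ell_1\ge\exp_{n-1}(m)$.

\emph{The arena.} We use tracks $0,\dots,n$. Track $0$ has the rule of Lemma~\ref{lem:machine}. The other tracks have the counter alphabet and a blank, and tracks $1,\dots,n-1$ have the counter rule. Let $\p{fmt}_n$ say that track $n$ holds a word of span $m$. Let $\p{clean}$ say that tracks $1,\dots,n$ are blank. For $1\le j\le n$, let $\p{new}_j$ say that the phase is $j$, that track $j$ is not entirely blank, and that all higher tracks are blank.

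\emph{The relation.} We give each play $\rho$ a \emph{base} and a \emph{mark}. Suppose that $\rho$ ends in a phase $j\in\{1,\dots,n\}$. Its base consists of $|\rho|$ and tracks $0,\dots,j-1$. Its mark is $0$ if tracks $j,\dots,n$ are blank, and otherwise consists of $|\rho|$ and these tracks. Any other play has base $(|\rho|,\rho)$ and mark $0$. Order bases and nonzero marks by length first and then lexicographically, round by round, and let $0$ be the least mark. Let $\rho\rel\rho'$ if the type of their two (base, mark) pairs lies in $\Pi$.

A play is determined by its base and mark, so $\rel$ satisfies $\K$ globally. It is regular, with an automaton of polynomial size: guess the final phases of the two plays, perform the comparisons while reading them, and check the guess. The restriction of $\rel$ to plays of equal length is a regular $\K$-relation too, with equality of length as $\approx$. The rest of the proof applies to both relations.

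\emph{The formula.} Let
\[
\theta_n=\p{fmt}_n,\qquad\theta_j=\mathrm{Valid}_j(\p{new}_{j+1}\wedge\X\theta_{j+1})\quad(0\le j<n).
\]
Let $j<n$, and let $\rho$ end in phase $j+1$ with all tracks above $j$ blank. We claim that $\theta_j$ holds at $\rho$ if and only if track $j$ holds an $\ell_{j+1}$-valid word.

We use downward induction on $j$. The play $\rho$ has mark $0$, while plays satisfying $\p{new}_{j+1}$ have nonzero marks. Since $\Pi$ is a star pattern, the successors of $\rho$ that satisfy $\p{new}_{j+1}$ are exactly the plays obtained from $\rho$ by replacing track $j+1$ with any content that is not entirely blank. Their next move is forced and leads to phase $j+2$. There $\theta_{j+1}$ holds exactly when track $j+1$ holds a word of span $m$, if $j+1=n$, or the $\ell_{j+2}$-counter, if $j+1<n$. In both cases such words exist, have span $\ell_{j+1}$, and may be placed anywhere they fit. So $\p{new}_{j+1}\wedge\X\theta_{j+1}$ measures $\ell_{j+1}$, and \eqref{eq:valid} proves the claim.

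The formula $\G(\p{ph}_1\to(\p{clean}\wedge\theta_0))$ has depth $n$ and depends only on $n$. By the claim, a strategy is fully-uniform for it exactly when it keeps tracks $1,\dots,n$ blank and wins the $\ell_1$-game on track $0$. Such a strategy exists if and only if $z\in L$.
\end{proof}

The last sentence of Theorem~\ref{thm:main} follows from (a), (b) and the time hierarchy theorem.

\subsection{Limits of the upper bound}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(a)]
Apply Lemma~\ref{lem:machine} with $n=3$. Let $p_1,\dots,p_m$ be the first $m$ primes, let $M\ge2^m$ be their product, and let $\ell=M2^{M-1}\ge\exp_2(m)$. We use three tracks. Track $0$ has the rule of the lemma, track $1$ has the counter rule and a blank, and track $2$ has the alphabet $\{1,\dots,m,\infty\}$. Let $\rho\approx\rho'$ if the two plays have the same length and the same track $0$. This equivalence has No Miracles.

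A play whose last round is $t$ is \emph{exact} if, in every round $r$, track $2$ shows the least $i$ with $r\not\equiv t\pmod{p_i}$, or $\infty$ if there is none. In an exact play, $\infty$ marks the rounds congruent to $t$ modulo $M$. A nondeterministic automaton of polynomial size recognizes the plays that are not exact. It guesses $i$ and $t\bmod p_i$, and checks this residue at the end. On the way it finds either a round $r\equiv t\pmod{p_i}$ labelled $i$, or a round $r\not\equiv t\pmod{p_i}$ with a label greater than $i$.

Given plays $\rho\approx\rho'$, select the nonblank letters of track $1$ of $\rho$ in the rounds that $\rho'$ labels $\infty$. Say that $\rho$ \emph{passes} $\rho'$ if two conditions hold: consecutive selected letters are related by $H$; and if the first selected letter is $\#$, then it is the first nonblank letter of the track. A finite automaton reading both plays checks this. For $\rho\approx\rho'$, let $\rho\rel\rho'$ in the following cases:
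\begin{itemize}
\item in phase $1$, always;
\item in phase $2$, if $\rho'$ is not exact or $\rho$ passes $\rho'$;
\item in phase $3$, if $\rho$ is not exact.
\end{itemize}
No other pairs are related. This relation is regular, with an automaton of polynomial size. Every $\approx$-class in phase $2$ contains exact plays, and they all have the same track $2$. So a successor set in such a class is either the whole class or its inexact part. In the other phases, it is the whole class or empty. Hence $\rel$ is an $\mathcal N$-relation.

In phase $3$, the formula $\R\,\p{false}$ says that the play is exact. In phase $2$, the formula $\Dia\X\R\,\p{false}$ therefore says that the play passes the exact plays of its class. Let
\[
\psi=\G\bigl(\p{fmt}_1\wedge(\p{ph}_2\to\Dia\X\R\,\p{false})\bigr).
\]
We claim that a play in phase $1$ satisfies $\psi$ on some continuation if and only if its track $1$ holds the $M$-counter.

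The language of the counter automaton is prefix-free. So $\G\,\p{fmt}_1$ says that track $1$ already holds an accepted word $w$ and stays blank from now on. As time passes, $t$ takes every residue modulo $M$. The remaining part of $\psi$ thus says that $w$ satisfies (V3) at distance $M$ and has no separator at positions $1,\dots,M-1$. The $M$-counter has these properties. Conversely, an accepted word starts with $\#$ and has a second separator. If it has these properties, its span is at least $M$, and $w_M=\#$ by (V3). It is then $M$-valid, which proves the claim.

So $\psi$ measures $\ell$ at every play in phase $1$. By \eqref{eq:valid}, a strategy is fully-uniform for $\G(\p{ph}_1\to\mathrm{Valid}_0(\psi))$ exactly when it wins the $\ell$-game on track $0$. This formula is fixed and has depth $3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(b)]
Let $\K$ consist of the digraphs in which the complements of any two successor sets are equal or disjoint. It is a frame condition. In a star forest of order $3$, a leaf of $c_1$ is a successor of neither $c_2$ nor $c_3$. In $\K$ these two centres would then have the same successors, which is impossible. So $\K$ is star-bounded.

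Take the arena and the numbers $\ell_j$ from the proof of Theorem~\ref{thm:main}(b); they make sense for all $n\geq1$. Relate every pair of plays $(\rho,\rho')$, except when the following holds for some $j<n$:
\begin{itemize}
\item $\rho'$ ends in phase $j+2$, and its track $j+1$ holds a word $w'$, of span $\ell$ say; and
\item $\rho$ ends in phase $j+1$, and its track $j$ holds an $\ell$-valid word $w$ with at least two separators.
\end{itemize}
The play $\rho$ determines $j$ and, by (V2), also $\ell$. Its set of non-successors is therefore empty, or is the set described by the first item for one pair $(j,\ell)$. These sets are disjoint for distinct pairs, so $\K$ holds globally.

A transducer of polynomial size accepts the relation by guessing why the exception fails. Everything except (V2) and (V3) is a regular property of a single play. To refute (V2), it reads the part of $w$ between its first two separators in step with $w'$, and finds different spans. To refute (V3), it guesses $t$, reads $w$ from $w_t$ in step with $w'$, and finds that the letters at the two ends are not related by $H$.

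Put $\eta_n=\p{ph}_{n+1}\wedge\p{fmt}_n$, and $\eta_j=\p{ph}_{j+1}\wedge\R\neg\eta_{j+1}$ for $j<n$. By downward induction, for $j<n$, the formula $\eta_j$ holds exactly at the plays in phase $j+1$ whose track $j$ holds an $\ell_{j+1}$-valid word with at least two separators. Indeed, plays satisfying $\eta_{j+1}$ exist, they all end in phase $j+2$, and they all hold a word of span $\ell_{j+1}$ on track $j+1$. By the last sentence of Lemma~\ref{lem:machine}, the formula
\[
\F\,\p{two}_0\wedge\G\bigl((\p{ph}_1\wedge\p{two}_0)\to\eta_0\bigr),
\]
of depth $n$, says that Player 1 wins the $\ell_1$-game on track $0$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For regular relations, Theorem~\ref{thm:main} settles which frame conditions make the fully-uniform strategy problem elementary. The answer is the same whether the condition is imposed globally or inside information sets. No intermediate behaviour occurs: a frame condition either keeps every level of the hierarchy of \cite{MPB13} or removes all levels above the third.

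We have not determined the exact complexity of each star-bounded class. For total preorders, our bounds are $2$\EXP-hardness and membership in $3$\EXP. Also, the reduction in Proposition~\ref{prop:sharp}(a) uses information sets, and we do not know whether $2$\EXP{} suffices for regular relations that satisfy a star-bounded condition globally.

For rational relations, Corollary~\ref{cor:union} covers the frame conditions closed under disjoint union. Proposition~\ref{prop:sharp}(b) shows that star forests are not the only obstruction for the remaining conditions, because an asynchronous transducer can use one play to measure any factor of another. Finding all the obstructions in that setting is open.

\end{document}
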